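\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\sgn}{\mathrm{sign}}
\newcommand{\argmin}{\mathop{\mathrm{argmin}}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[1]{\left\langle #1\right\rangle}

\begin{document}
\title{Least Squares from a Few Bits per Sample:\\
The Optimal Rate and the Number of Rounds It Takes}
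\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linear regression is a basic problem in distributed learning.
When each of $n$ users holds one sample in $\RR^d$ and sends only $B\le d$ bits,
the known rates of order $1/n$ require a well-conditioned design, and the known
distribution-free rate is of order $1/\sqrt n$.
We show that no conditioning assumption is needed.
For $nB\ge d^3$, the minimax excess risk over all bounded distributions is
$d^2/(nB)$, up to constants when $B\ge\log_2 n$ and up to logarithms down to $B=1$.
An efficient protocol attains this rate in $\log_2\log n+O(1)$ rounds.
We also determine what fewer rounds can achieve.
Once $d\gtrsim r(B+\log n)^3$, the minimax risk of $r$-round protocols is
$n^{-(1-2^{-r})}$ up to factors polynomial in $d$ and $\log n$, and that of
non-interactive protocols is $\sqrt{d/(nB)}$ up to logarithms.
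The lower bounds hold for well-specified models and arbitrary predictors.
\end{abstract}

\tableofcontents

\section{Introduction}

We study the least-squares problem
\begin{equation}\label{eq:prob}
\min_{w\in\RR^d,\ \norm w\le1}\ R(w)=\EE_{(x,y)\sim P}\big(y-\ip{w,x}\big)^2 ,
\end{equation}
where $P$ is any distribution with $\norm x\le1$ and $|y|\le1$.
Each of $n$ users holds one independent sample from $P$ and sends a single message
of $B\le d$ bits to a server. The users speak in $r$ rounds, and the server may
broadcast what it has learned between rounds.

Let $\Sigma=\EE[xx^\top]$. Stochastic gradient descent with compressed gradients has
excess risk
\begin{equation}\label{eq:known}
\tilde O\left(\min\left\{\sqrt{\frac{d}{nB}},\ \frac{d}{nB\,\lambda_{\min}(\Sigma)}\right\}\right)
\end{equation}
\citep{MT20,ACMT21}. Since $\lambda_{\min}(\Sigma)\le1/d$, the second term is of order
$d^2/(nB)$ only if the design is well conditioned. Without the communication limit,
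conditioning is irrelevant to the $1/n$ rate. Two questions follow.
Does the $1/n$ rate survive for every design when messages are short?
If so, does it need interaction?
The second question may look vacuous, because $R$ depends on $P$ only through the
averages $\Sigma$ and $\EE[yx]$ and a constant, and both averages can be estimated in one round.
We answer both questions in the affirmative.

The obstacle is that compression spreads the noise of high-variance directions over
directions in which $R$ is almost flat. Our server therefore maintains a matrix
$H\approx\Sigma+\lambda I$. A user reports the rough size of $\norm{H^{-1/2}x}$ and,
up to a common sign, a few bits of the form
\begin{equation}\label{eq:probe}
\sgn\ip{x,\,H^{-1/2}\xi},\qquad \xi\ \text{random and rotation invariant}.
\end{equation}
These reports give unbiased estimates of the gradient and of $\Sigma$.
One round of them supports a Newton step and lowers the regularization from
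$\lambda$ to about $\sqrt{\kappa\lambda}$, where $\kappa=\tilde O(d^2/(nB))$.
For $nB\ge d^3$, the excess risk after $r$ rounds is
\begin{equation}\label{eq:intro-up}
\tilde O\left(\frac1d\left(\frac{d^3}{nB}\right)^{1-2^{-r}}\right).
\end{equation}

No protocol has a better exponent. With $L=B+\log(64n)$ and $d\gtrsim rL^3$, every
$r$-round protocol has worst-case excess risk
\begin{equation}\label{eq:intro-low}
\Omega\left(\frac{d^2}{nB}+\left(\frac{d}{nB}\right)^{1/2}
\left(\frac{d}{rnL^2}\right)^{1/2-2^{-r}}\right).
\end{equation}
The hard design mixes $r$ populations of rapidly decreasing frequency, each supported
on its own random subspace. Until the server has located one population, that population
drowns out the rarer ones in every short message. The populations must therefore be
found one round at a time.

\subsection{Main Contribution}

The results below assume $nB\ge d^3$. This is the range in which $d^2/(nB)$ is
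smaller than $\sqrt{d/(nB)}$.
\begin{enumerate}[(i)]
\item The distribution-free minimax rate is $\Theta(d^2/(nB))$ for
$\log_2n\le B\le d$, and $\tilde\Theta(d^2/(nB))$ for all $1\le B\le d$
(Theorems~\ref{thm:upper} and~\ref{thm:seq}). This removes the condition number
from~\eqref{eq:known}. The protocol is efficient, allows misspecification, and uses
$\log_2\log n+O(1)$ rounds.
\item When $d\gtrsim rL^3$, the optimal exponent of $n$ with $r$ rounds is $1-2^{-r}$
(Theorem~\ref{thm:rounds}). Non-interactive protocols have minimax risk
$\tilde\Theta(\sqrt{d/(nB)})$. In suitable polylogarithmic dimension,
$(1+o(1))\log_2\log n$ rounds are necessary and sufficient for the fast rate.
\item With sequential interaction, the fast rate extends to every Lipschitz loss that is
strongly convex in the prediction, including the logistic loss (Theorem~\ref{thm:glm}).
\end{enumerate}
For intermediate $r$, our bounds do not match in their polynomial dependence on $d$ and
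$B$. Section~\ref{sec:discussion} states the gap.

\subsection{Related Work}

Minimax theory under communication constraints was developed by \citet{DJWZ14},
\citet{BGMNW16} and \citet{BHO20}, among others. The regression results in this line
concern well-conditioned designs. Our Theorem~\ref{thm:seq} is a direct application of the
Fisher information method of \citet{BHO20}, and we claim no novelty for it.
On the algorithmic side, \citet{ADFS19} obtain $n^{-1/2}$ rates for general linear models
and $n^{-1}$ rates under restricted strong convexity. \citet{PD24} show that the
limiting error of compressed least squares involves the covariance of the compression
noise multiplied by $\Sigma^{-1}$. Quantized preconditioners \citep{ADA21} and
bit-efficient regression solvers \citep{GLPSWY24} address a different regime, in which a
machine holds many rows and can send at least $d$ bits.
We know of no earlier distribution-free bound of order $d^2/(nB)$ for $B\ll d$.

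\citet{DJWZ14} asked, for their models, whether interactive and non-interactive minimax
rates agree up to constants. Separations have since been proved for large-margin
classification and general convex losses \citep{DF20}, and for sparse mean estimation
\citep{ACST22}. Those results do not apply to the square loss with a dense parameter.
We answer the corresponding question for least squares with an arbitrary design, and
give the exponent for each number of rounds.

Several ingredients come from earlier work. Probing along $H^{-1/2}\xi$ and decoding
along $H^{1/2}\xi$, for an approximate Hessian $H$, is the form of the zeroth-order
gradient estimator of \citet{YHFLZ18}. Coding a vector by signs after a random rotation
follows \citet{SYKM17} and \citet{VBPMBM21}. Splitting magnitudes into dyadic scales is
used by \citet{F17}, and simulating long messages by short ones is used by \citet{ACT20}.
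Covariance estimation from independent random projections is studied by \citet{AKS18}.
Refining a preconditioner in stages appears in spectral sparsification \citep{KLMMS14}
and in private estimation \citep{KLSU19}, and square-root recursions over rounds are
familiar from batched bandits \citep{PRCS16}. Finally, the fact that a random subspace
samples even small sets accurately is due to \citet{R99} and \citet{KR11}.
Lemma~\ref{lem:mask} is an elementary variant of it. Like the result of \citet{KR11},
it rests on hypercontractivity.

\vspace{.1in}
\noindent\textbf{Organization.}
Section~\ref{sec:prelim} defines the model. Section~\ref{sec:method} describes the
protocol and states its guarantees. Section~\ref{sec:lower} constructs the hard
distributions and states the lower bounds, and Section~\ref{sec:conclusion} concludes.
The appendices contain the proofs, in the order of the statements.

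\section{Notation and Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $\norm\cdot$ for the Euclidean and operator norms, $\preceq$ for the
semidefinite order, and $\norm v_H^2=v^\top Hv$. We set $\sgn(0)=1$.
Logarithms without a base are natural. The letters $c$ and $C$ denote positive absolute
constants, and a tilde hides powers of $\log n$. Throughout, $n,d\ge2$, $1\le B\le d$, and
\[
\ell=\lceil\log_2n\rceil,\qquad L=B+\log(64n).
\]
For a distribution $Q$ and a function $f$, we write $Qf=\int f\,dQ$.

\subsection{Protocols and Minimax Risk}

\paragraph{Protocols}
An $r$-round protocol splits the users in advance into $r$ groups, some possibly empty.
In round $j$, each user in group $j$ sends one message in $\{0,1\}^B$. The message is a
randomized function of the user's sample, the public randomness, and the messages of
earlier rounds. Broadcasts from the server are not charged. At the end, the server
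outputs a predictor $\phi:\RR^d\to\RR$, which need not be linear.
The case $r=1$ is the non-interactive model, and $r=n$ is the sequential model.

\paragraph{Risk}
Let $w^\star$ minimize~\eqref{eq:prob}. The excess risk is
$\cE(\phi)=\EE(y-\phi(x))^2-R(w^\star)$, and $\cE(w)=R(w)-R(w^\star)$ for a linear
predictor. If $\norm w\le1$, then $0\le\cE(w)\le4$. The minimax risk is
\[
\cM_r=\inf_{r\text{-round protocols}}\ \sup_P\ \EE\,\cE(\phi).
\]

\subsection{Gaussian Noise Stability}

Let $F:\RR^d\to[0,1]$ have mean $\bar F$ under $N(0,I_d)$. Let $(g,g')$ be jointly Gaussian,
with standard marginals and $\EE[g'g^\top]=\rho I$. The Hermite expansion gives
\begin{equation}\label{eq:hermite}
\EE[F(g)F(g')]=\sum_{i\ge0}\rho^iW_i,\qquad W_i\ge0,\quad W_0=\bar F^2 ,
\end{equation}
for $|\rho|\le1$, where the $W_i$ do not depend on $\rho$.
For $0\le\rho\le1$, Gaussian hypercontractivity gives
\begin{equation}\label{eq:hyper}
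\sum_{i\ge0}\rho^iW_i\le\big(\EE F(g)^{1+\rho}\big)^{2/(1+\rho)}\le\bar F^{\,2/(1+\rho)}.
\end{equation}
See \citet[Chapter 11]{OD14} for both facts.

\section{A Newton Method with Short Messages}\label{sec:method}

The code has two modes, each with parameters $k$ and $N$.
\begin{itemize}
\item \emph{Long mode}, used if $B\ge2\log_2(\ell+1)+4$: set $k=\lfloor B/4\rfloor$ and $N=1$.
\item \emph{One-bit mode}, used otherwise: set $k=1$ and $N=16(\ell+1)$.
\end{itemize}
Define
\begin{equation}\label{eq:K}
K=\frac{Nd^2}{k}\Big(1+\frac\ell k\Big),\qquad
\kappa=\begin{cases}
\dfrac{d^2}{nB}\Big(1+\dfrac\ell B\Big)&\text{in long mode},\\[2ex]
\dfrac{d^2\ell^2}{n}&\text{in one-bit mode}.
\end{cases}
\end{equation}
Then $1\le k\le d$, $K\ge d$, and $\kappa\le K/n\le64\kappa$.
We always have $\kappa=\tilde O(d^2/(nB))$, and $\kappa=O(d^2/(nB))$ if $B\ge\ell$.

Let $\varrho=1/\EE|\vartheta_1|$, where $\vartheta$ is uniform on the unit sphere.
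A \emph{frame} consists of the first $k$ columns of a uniformly random $d\times d$
orthogonal matrix, each multiplied by $\varrho$. The public randomness supplies two
independent frames for every user.

\begin{algorithm}[ht]
\caption{Encoding and decoding one sample}\label{alg:code}
\begin{small}
\begin{algorithmic}[1]
\STATE {\bf Input:} a public matrix $H\succ0$, public frames $(\xi_i)_{i\le k}$ and
$(\xi_i')_{i\le k}$, and the user's vector $x$ and scalar $z\in[-2,2]$.
\STATE Set $h=H^{-1/2}x$ and $u=\sgn(z)h/\norm h$. If $h=0$, let $u$ be a fixed unit vector.
\STATE Let $S$ be the smallest element of $\{1,2,4,\dots,2^\ell\}$ with $S\ge\norm h$.
\STATE Draw independent bits $\alpha,\beta\in\{0,1\}$ with means $|z|\norm h/(2S)$ and $\norm h^2/S^2$.
\STATE Form the codeword $(S,\alpha,\beta,\sigma,\sigma')$, where
$\sigma_i=\sgn\ip{u,\xi_i}$ and $\sigma_i'=\sgn\ip{u,\xi_i'}$.
\STATE In long mode, send the codeword and set $\chi=1$. In one-bit mode, send whether the
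codeword equals a public, uniformly random guess. Set $\chi=N$ if it does and $\chi=0$ otherwise.
\STATE {\bf Decode:} with $\hat u=\frac1k\sum_i\sigma_i\xi_i$ and
$\hat u'=\frac1k\sum_i\sigma_i'\xi_i'$, the server forms
\[
\hat g=2\chi S\alpha\,H^{1/2}\hat u,\qquad
\hat\Sigma=\chi S^2\beta\,H^{1/2}\,\frac{\hat u\hat u'^\top+\hat u'\hat u^\top}{2}\,H^{1/2}.
\]
\end{algorithmic}
\end{small}
\end{algorithm}

Algorithm~\ref{alg:code} is only called with $H\succeq\lambda I$ for some
$\lambda\in[4/n,1]$, so $\norm h\le\sqrt n$ and $S$ exists.
There are $(\ell+1)4^{k+1}$ codewords. This number is at most $2^B$ in long mode and
equals $N$ in one-bit mode. In both modes the server knows the codeword whenever
$\chi\ne0$, so it can compute $\hat g$ and $\hat\Sigma$.
The full protocol is Algorithm~\ref{alg:main}. Its computations are linear algebra and
the minimization of a convex quadratic over a ball.

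\begin{algorithm}[ht]
\caption{Protocol \texttt{BitNewton}}\label{alg:main}
\begin{small}
\begin{algorithmic}[1]
\STATE {\bf Input:} the number of available rounds $r\ge1$.
\STATE Set $\kappa_*=2^{16}K/n$. If $\kappa_*>1$, return $(w,H,\lambda)=(0,2I,1)$.
\STATE Set $\lambda_0=\max\{\kappa_*,\min\{1,\ell/d\}\}$, $H_0=\lambda_0I$, $w_0=0$, and
$J=\min\{r,\,1+\lfloor\log_2(\lambda_0/\kappa_*)\rfloor\}$.
\FOR{$j=1,\dots,J$}
\STATE Set $\lambda_j=(2^{J-j}\kappa_*\lambda_{j-1})^{1/2}$ and $\varepsilon_j=\lambda_j/\lambda_{j-1}$.
\STATE Let $n_j=\lfloor2^{j-J-1}n\rfloor$ new users run Algorithm~\ref{alg:code} with
$H=H_{j-1}$ and $z=y-\ip{w_{j-1},x}$. Let $\bar g_j$ and $\bar\Sigma_j$ be the averages of
the decoded estimates.
\STATE Set $H_j=\bar\Sigma_j+\frac{\varepsilon_j}{8}H_{j-1}+\lambda_jI$.
If $H_j\not\succeq\lambda_jI$, return $(0,2I,1)$.
\STATE Set $w_j=\argmin_{\norm v\le1}\ \norm{v-w_{j-1}}_{H_j}^2-2\ip{\bar g_j,v-w_{j-1}}$.
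\ENDFOR
\STATE {\bf Return:} $(w,H,\lambda)=(w_J,H_J,\lambda_J)$.
\end{algorithmic}
\end{small}
\end{algorithm}

\subsection{Properties of the Decoded Estimates}\label{sec:estimates}

We begin with the direction estimate.

\begin{lemma}\label{lem:sign}
For every fixed unit vector $u$,
\[
\EE\hat u=u,\qquad\norm{\hat u}^2\le\frac{2d}{k},\qquad
\EE[\hat u\hat u^\top]\preceq2uu^\top+\frac4kI .
\]
\end{lemma}

Call a pair $(H,\lambda)$ \emph{admissible} if
\begin{equation}\label{eq:adm}
\frac4n\le\lambda\le1,\qquad H\succeq\lambda I,\qquad
\tr(H^{-1}\Sigma)\le d,\qquad\Sigma\preceq\Big(1+\frac d\ell\Big)H .
\end{equation}
The last three conditions hold whenever $H\succeq\Sigma+\lambda I$. Stating them in this
weaker form also covers the initial matrix $H_0$.

\begin{lemma}\label{lem:single}
Let $(H,\lambda)$ be admissible, let $(x,y)\sim P$, and let $z\in[-2,2]$ be a function of
$(x,y)$. Then $\EE\hat g=\EE[zx]$ and $\EE\hat\Sigma=\Sigma$. With
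$Y=H^{-1/2}\hat\Sigma H^{-1/2}$,
\[
\EE\norm{\hat g}_{H^{-1}}^2\le40K,\qquad
\norm Y\le\frac{8K}{\lambda\ell},\qquad
\EE[Y^2]\preceq\frac{48K}{\lambda\ell}I .
\]
\end{lemma}

\begin{lemma}\label{lem:batch}
In the setting of Lemma~\ref{lem:single}, let $0<\varepsilon\le1$. Let $\bar g$ and
$\bar\Sigma$ be averages over $\nu\ge2^{14}K/(\varepsilon^2\lambda)$ independent users.
Then $\EE\norm{\bar g-\EE[zx]}_{H^{-1}}^2\le\varepsilon^2\lambda$. With probability at
least $1-2d/n^3$,
\begin{equation}\label{eq:acc}
-\frac\varepsilon8H\preceq\bar\Sigma-\Sigma\preceq\frac\varepsilon8H .
\end{equation}
\end{lemma}

\subsection{Progress in One Round}

The next lemma is deterministic. It shows that relative accuracy $\varepsilon$ lets the
regularization shrink by a factor $\varepsilon$, and that the error shrinks with it.

\begin{lemma}\label{lem:round}
Let $0\prec H\preceq2(\Sigma+\lambda I)$, $\lambda>0$, $\norm w\le1$ and $0<\varepsilon\le1$.
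Let $\bar\Sigma$ satisfy~\eqref{eq:acc}, and let $\bar g=\EE[(y-\ip{w,x})x]+e$. Set
\[
\lambda'=\varepsilon\lambda,\qquad H'=\bar\Sigma+\frac\varepsilon8H+\lambda'I,\qquad
w'=\argmin_{\norm v\le1}\ \norm{v-w}_{H'}^2-2\ip{\bar g,v-w}.
\]
Then $\Sigma+\lambda'I\preceq H'\preceq2(\Sigma+\lambda'I)$, and
\[
\cE(w')+\frac12\norm{w'-w^\star}_{H'}^2\le
\frac\varepsilon4\norm{w-w^\star}_H^2+4\lambda'+\frac4\varepsilon\norm e_{H^{-1}}^2 .
\]
\end{lemma}

\subsection{Risk and Round Complexity}

\begin{theorem}\label{thm:upper}
Let $\kappa$ be given by~\eqref{eq:K}, and put
\[
\delta_r=\begin{cases}
\kappa+\kappa^{1-2^{-r}}(\ell/d)^{2^{-r}}&\text{if }r<\log_2\ell,\\
\kappa&\text{if }r\ge\log_2\ell .
\end{cases}
\]
For every $P$ and $r\ge1$, the output of Algorithm~\ref{alg:main} satisfies
$\EE\,\cE(w)\le C\delta_r$. With probability at least $1-2/n$, it also satisfies
\begin{equation}\label{eq:sandwich}
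\Sigma+\lambda I\preceq H\preceq2(\Sigma+\lambda I)\qquad\text{and}\qquad\lambda\le C\delta_r .
\end{equation}
\end{theorem}

In particular, one bit per user gives excess risk $O(d^2\log^2n/n)$ for every bounded
distribution. The protocol needs no information about $\Sigma$, which may be singular.

\subsection{Other Losses}

The matrix in~\eqref{eq:sandwich} can precondition any loss that is curved in the
prediction. Smoothness is not needed.

\begin{theorem}\label{thm:glm}
Suppose that $\psi(\cdot,y)$ is $2$-Lipschitz and $\mu$-strongly convex on $[-1,1]$ for
every $y$, and let $R_\psi(w)=\EE\,\psi(\ip{w,x},y)$. There is a sequential $B$-bit protocol
with $2n$ users whose output $w$ satisfies, for every $P$,
\[
\EE R_\psi(w)-\min_{\norm v\le1}R_\psi(v)\le C\kappa/\mu .
\]
\end{theorem}

\section{Lower Bounds}\label{sec:lower}

All distributions in this section have $\norm x=1$, $y\in\{-1,1\}$ and
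$\EE[y\mid x]=\ip{w,x}$ for some $\norm w\le1$. The linear model is thus well specified,
and $\cE(\phi)=\EE(\phi(x)-\ip{w,x})^2$.

Let $U_w$ be the distribution of this kind with $x$ uniform on the sphere.
A \emph{channel} is a family $(f_a)_{a\in\{0,1\}^B}$ of nonnegative functions of $(x,y)$
that sum to one. Here $f_a(x,y)$ is the probability of sending $a$. We write
\begin{equation}\label{eq:coef}
\bar f_a=U_0f_a,\qquad b_a=\EE_{U_0}[f_a(x,y)\,yx],\qquad\text{so that}\qquad
U_wf_a=\bar f_a+\ip{w,b_a}.
\end{equation}
Messages with $\bar f_a=0$ are omitted from sums.

\subsection{Unlimited Interaction}

\begin{lemma}\label{lem:channel}
Every channel satisfies $\sum_a\norm{b_a}^2/\bar f_a\le2B/d$.
\end{lemma}

\begin{theorem}\label{thm:seq}
If $nB\ge d^3$, then $\cM_r\ge d^2/(44nB)$ for every $r$.
\end{theorem}

\subsection{Populations on Random Subspaces}

Fix $r$ with $d\ge2^{14}rL^3$, and set
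\[
m_0=\lceil240L^2\rceil,\qquad t=\Big\lfloor\frac{d}{2rm_0}\Big\rfloor,\qquad m=tm_0 .
\]
Since $L\ge5$ and $m_0\le241L^2$, we have
\begin{equation}\label{eq:sizes}
t\ge32L,\qquad\frac{d}{4r}\le m\le\frac{d}{2r}.
\end{equation}
Let $A=[G_1,\dots,G_t]$ be a $d\times m$ standard Gaussian matrix, split into $t$ blocks
of $m_0$ columns. The \emph{population} $Q_A$ is the law of $(x,y)$, where
\[
x=\frac{G_is}{\norm{G_is}},\qquad
i\in\{1,\dots,t\},\quad s\in\{-1,1\}^{m_0},\quad y\in\{-1,1\}
\]
and $i,s,y$ are independent and uniform. Its inputs lie in the column space of $A$.
Even so, it resembles $U_0$ under any test chosen independently of $A$, including a test
that rarely accepts.

\begin{lemma}\label{lem:mask}
Let $f$ be a fixed function with values in $[0,1]$ and $\bar f=U_0f\ge e^{-L}$.
Over the choice of $A$,
\[
\EE[Q_Af]=\bar f,\qquad
\Var(Q_Af)\le\frac{30L^2}{m}\bar f^{\,2},\qquad
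\PP\big(Q_Af<\bar f/8\big)\le e^{-4L}.
\]
\end{lemma}

The variance bound limits what a message reveals about an unknown population.
The tail bound shows that a message cannot filter such a population out.

\subsection{A Limited Number of Rounds}

Draw independent copies $A_1,\dots,A_r$ of $A$. Then draw $w$ uniformly from the unit
vectors orthogonal to all their columns. The hard distribution is
\begin{equation}\label{eq:hard}
P=\sum_{j=1}^rp_jQ_{A_j}+\tau U_w ,
\end{equation}
with weights specified in Appendix~\ref{app:rounds}. Ignoring factors that depend on
$d$, $B$, $r$ and $\log n$, they obey $p_{j+1}\approx\sqrt{p_j/n}$ and
$\tau\approx\sqrt{p_r/n}$. Because $\ip{w,x}=0$ on every population,
$\EE[y\mid x]=\ip{w,x}$ holds under $P$.

\begin{theorem}\label{thm:rounds}
If $nB\ge d^3$ and $d\ge2^{14}rL^3$, then
\[
\cM_r\ge c\left(\frac{d}{nB}\right)^{1/2}\left(\frac{d}{rnL^2}\right)^{1/2-2^{-r}} .
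\]
\end{theorem}

Combining the upper and lower bounds gives the following rates.

\begin{corollary}\label{cor:main}
Suppose that $nB\ge d^3$.
\begin{enumerate}[(a)]
\item If $r\ge\log_2\ell$, then $\cM_r=\tilde\Theta(d^2/(nB))$.
If also $B\ge\ell$, then $\cM_r=\Theta(d^2/(nB))$.
\item If $d\ge2^{14}L^3$, then $\cM_1=\tilde\Theta(\sqrt{d/(nB)})$.
\item If $d\ge2^{14}rL^3$, then
$c\,n^{-(1-2^{-r})}\le\cM_r\le\tilde O\big(d^2\,n^{-(1-2^{-r})}\big)$.
\item If $d\ge2^{14}\ell L^3$ and $\cM_r\le d^\gamma/n$ for a constant $\gamma>0$, then
$r\ge\log_2(\log n/\log d)-O_\gamma(1)$.
\end{enumerate}
\end{corollary}

\subsection{Discussion}\label{sec:discussion}

For a concrete case, take $B=1$ and $d=\lceil\log^5n\rceil$, and let $n\to\infty$.
One, two and three rounds give minimax risks $n^{-1/2}$, $n^{-3/4}$ and $n^{-7/8}$, up to
logarithms. By parts (a) and (d), reaching $\tilde O(1/n)$ takes $(1+o(1))\log_2\log n$ rounds.

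The results have three limits. First, the dependence on $d$ is settled for $r=1$ and for
$r\ge\log_2\ell$, but not in general between them. For $B=1$,
Theorems~\ref{thm:upper} and~\ref{thm:rounds} differ by a factor
$\tilde O(d^{\,1-2^{1-r}})$. Second, Theorem~\ref{thm:rounds} assumes $d\gtrsim rL^3$.
Some such assumption is needed, because $O(d\log n)$ bits describe a whole sample
accurately, but we do not claim that this one is sharp. Third, each user speaks once,
and the lower bounds are stated only for that model.

\section{Conclusion}\label{sec:conclusion}

An ill-conditioned design does not worsen the minimax rate of least squares with short
messages. The rate $d^2/(nB)$ holds for all bounded distributions, up to logarithms when
$B<\log_2n$. Ill-conditioning instead creates a need for interaction. With $r$ rounds the
best exponent of $n$ is $1-2^{-r}$, and a Newton method that refines its own compression
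metric attains it. The exact dependence on the dimension for an intermediate number of
rounds remains open.

\appendix

\section{Proofs for Section~\ref{sec:estimates}}

\subsection{A Concentration Inequality}

\begin{lemma}[Matrix Bernstein; \citealp{T12}]\label{lem:bern}
Let $X_1,\dots,X_\nu$ be independent, centered, symmetric $d\times d$ matrices with
$\norm{X_i}\le b$ and $\EE X_i^2\preceq vI$. For every $\eta>0$,
\[
\PP\Big(\Big\|\frac1\nu\sum_iX_i\Big\|\ge\eta\Big)\le
2d\exp\Big(-\frac{\nu\eta^2}{2v+2b\eta/3}\Big).
\]
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:sign}}

\begin{proof}
For $g\sim N(0,I_d)$ we have
$\sqrt{2/\pi}=\EE|g_1|=\EE\norm g\cdot\EE|\vartheta_1|\le\sqrt d/\varrho$.
Hence $\varrho^2\le2d$. The $\xi_i$ are orthogonal, so
$\norm{\hat u}^2=\varrho^2/k\le2d/k$.

The law of $\hat u$ is invariant under orthogonal maps that fix $u$. Therefore $\EE\hat u$
is a multiple of $u$, and $\EE[\hat u\hat u^\top]=a_1uu^\top+a_2(I-uu^\top)$ with
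$a_1,a_2\ge0$. Now $\ip{\hat u,u}=\frac1k\sum_i|\ip{u,\xi_i}|$, which has mean one by the
choice of $\varrho$. Thus $\EE\hat u=u$. By convexity,
$a_1\le\EE\ip{u,\xi_1}^2=\varrho^2/d\le2$. Taking traces gives
$a_2\le2d/(k(d-1))\le4/k$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:single}}

\begin{proof}
In one-bit mode, the guess is correct with probability $1/N$ whatever the codeword is.
So in both modes $\chi$ is independent of the sample, the frames and the codeword, with
$\EE\chi=1$, $\EE\chi^2=N$ and $0\le\chi\le N$. Given the sample, the variables
$\chi,\alpha,\beta,\hat u,\hat u'$ are independent. By Lemma~\ref{lem:sign},
\[
\EE[\hat g\mid x,y]=|z|\norm hH^{1/2}u=zx,\qquad
\EE[\hat\Sigma\mid x,y]=\norm h^2H^{1/2}uu^\top H^{1/2}=xx^\top .
\]
Admissibility gives $\norm h^2\le1/\lambda$, $\EE\norm h^2\le d$ and
$\EE[hh^\top]\preceq(1+d/\ell)I$. Also $S^2\le\max\{1,4\norm h^2\}\le4/\lambda$. Hence
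\[
\EE\norm{\hat g}_{H^{-1}}^2\le4N\,\EE[S^2]\cdot\frac{2d}{k}
\le\frac{8Nd(1+4d)}{k}\le40K .
\]
Since $K/\ell\ge Nd^2/k^2\ge Nd/k$, we also have
$\norm Y\le N\cdot\frac4\lambda\cdot\frac{2d}{k}\le\frac{8K}{\lambda\ell}$.

For any square matrix $X$, the inequality $(X-X^\top)(X-X^\top)^\top\succeq0$ implies
$\big(\frac{X+X^\top}2\big)^2\preceq\frac12(XX^\top+X^\top X)$.
Apply this to $X=\hat u\hat u'^\top$. Since
$\EE[S^4\beta^2\mid x,y]=S^2\norm h^2\le4\norm h^2/\lambda$, Lemma~\ref{lem:sign} gives
\[
\EE[Y^2\mid x,y]\preceq N\cdot\frac{4\norm h^2}{\lambda}\cdot\frac{2d}{k}
\Big(2uu^\top+\frac4kI\Big)
=\frac{16Nd}{k\lambda}\Big(hh^\top+\frac{2\norm h^2}{k}I\Big).
\]
Average over the sample and use $1\le d/k$ to obtain
\[
\EE[Y^2]\preceq\frac{16Nd}{k\lambda}\Big(\frac d\ell+\frac{3d}{k}\Big)I
\preceq\frac{48K}{\lambda\ell}I .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:batch}}

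\begin{proof}
By independence and Lemma~\ref{lem:single},
$\EE\norm{\bar g-\EE[zx]}_{H^{-1}}^2\le40K/\nu\le\varepsilon^2\lambda$.
Next apply Lemma~\ref{lem:bern} to independent copies of $Y-\EE Y$, with
$b=16K/(\lambda\ell)$, $v=48K/(\lambda\ell)$ and $\eta=\varepsilon/8$.
Then $2v+2b\eta/3\le98K/(\lambda\ell)$, so
\[
\frac{\nu\eta^2}{2v+2b\eta/3}\ge\frac{2^{14}}{64\cdot98}\,\ell\ge2.6\log_2n\ge3\log n .
\]
Thus $\norm{H^{-1/2}(\bar\Sigma-\Sigma)H^{-1/2}}\le\varepsilon/8$ with probability at
least $1-2d/n^3$. This is~\eqref{eq:acc}.
\end{proof}

\section{Proofs of the Risk Bounds}

\subsection{Proof of Lemma~\ref{lem:round}}

\begin{proof}
By~\eqref{eq:acc},
\begin{equation}\label{eq:Hdiff}
\lambda'I\preceq H'-\Sigma\preceq\frac\varepsilon4H+\lambda'I .
\end{equation}
Since $\frac\varepsilon4H\preceq\frac\varepsilon2\Sigma+\frac{\lambda'}2I$, the first
claim follows. We also have
\begin{equation}\label{eq:Hratio}
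H'\succeq\Sigma+\varepsilon\lambda I\succeq\varepsilon(\Sigma+\lambda I)\succeq\frac\varepsilon2H .
\end{equation}
Let $q(v)$ be the objective that defines $w'$. Expanding $R$ around $w$ gives
\[
q(v)=R(v)-R(w)+\norm{v-w}_{H'-\Sigma}^2-2\ip{e,v-w}.
\]
The function $q$ has Hessian $2H'$, and $w'$ minimizes it over a convex set containing
$w^\star$. Hence $q(w')+\norm{w'-w^\star}_{H'}^2\le q(w^\star)$. Dropping the nonnegative
term $\norm{w'-w}_{H'-\Sigma}^2$ from the left side leaves
\[
\cE(w')+\norm{w'-w^\star}_{H'}^2\le\norm{w^\star-w}_{H'-\Sigma}^2+2\ip{e,w'-w^\star}.
\]
By~\eqref{eq:Hdiff} and $\norm{w^\star-w}\le2$, the first term on the right is at most
$\frac\varepsilon4\norm{w-w^\star}_H^2+4\lambda'$. By~\eqref{eq:Hratio}, the second is at most
\[
2\norm e_{(H')^{-1}}^2+\frac12\norm{w'-w^\star}_{H'}^2
\le\frac4\varepsilon\norm e_{H^{-1}}^2+\frac12\norm{w'-w^\star}_{H'}^2 .\qedhere
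\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
We have $\kappa\le\kappa_*\le2^{22}\kappa$. If $\kappa_*>1$, both claims hold because
$\cE(0)\le1$ and $0\preceq\Sigma\preceq I$. Assume $\kappa_*\le1$, so that
$d\le K\le2^{-16}n$. Put $\Lambda=\lambda_0/\kappa_*$, which lies in $[1,n/2]$.

\emph{The schedule.}
By the choice of $J$, we have $2^{J-1}\kappa_*\le\lambda_0$ and $2^J\le2\Lambda\le n$.
If $\lambda_{j-1}\ge2^{J-j}\kappa_*$, then their geometric mean $\lambda_j$ lies between
the two. By induction,
\[
\frac4n\le\kappa_*\le2^{J-j}\kappa_*\le\lambda_j\le\lambda_{j-1}\le1
\qquad(1\le j\le J).
\]
In particular $\varepsilon_j\le1$. The batch sizes sum to at most $n$. Since
$2^{j-J-1}n\ge1$,
\begin{equation}\label{eq:nj}
n_j\ge2^{j-J-2}n=\frac{2^{14}K}{2^{J-j}\kappa_*}=\frac{2^{14}K}{\varepsilon_j^2\lambda_{j-1}} .
\end{equation}

\emph{The matrices.}
The pair $(H_0,\lambda_0)$ is admissible, because $\tr\,\Sigma\le1$ and
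$1/\lambda_0\le\max\{1,d/\ell\}$. Also $H_0\preceq2(\Sigma+\lambda_0I)$.
Let $\cG_j$ be the event that rounds $1,\dots,j$ are executed and that~\eqref{eq:acc} holds
in each of them. Let $\cG_0$ be the sure event. For $j\ge1$, Lemma~\ref{lem:round} and
induction show that on $\cG_j$,
\[
\Sigma+\lambda_jI\preceq H_j\preceq2(\Sigma+\lambda_jI).
\]
On this event the protocol does not stop early, and $(H_j,\lambda_j)$ is admissible.
By~\eqref{eq:nj}, Lemma~\ref{lem:batch} applies to round $j$ conditionally on any
history in $\cG_{j-1}$. Therefore $\PP(\cG_J^c)\le2dJ/n^3\le2/n$.

\emph{The risk.}
Let $D_j=\EE[\mathbf 1_{\cG_j}\norm{w_j-w^\star}_{H_j}^2]$, so that $D_0\le\lambda_0$.
Apply Lemma~\ref{lem:round} on $\cG_j$. Its right side is nonnegative, so we may enlarge
$\cG_j$ to $\cG_{j-1}$ there and use Lemma~\ref{lem:batch}. This gives
\[
\EE[\mathbf 1_{\cG_j}\cE(w_j)]+\frac{D_j}2
\le\frac{\varepsilon_j}4D_{j-1}+4\lambda_j+4\varepsilon_j\lambda_{j-1}
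=\frac{\varepsilon_j}4D_{j-1}+8\lambda_j .
\]
If $D_{j-1}\le32\lambda_{j-1}$, the right side is at most $16\lambda_j$, and so
$D_j\le32\lambda_j$. By induction,
\[
\EE\,\cE(w)\le16\lambda_J+4\,\PP(\cG_J^c)\le16\lambda_J+8/n\le18\lambda_J .
\]

\emph{The final regularization.}
Unroll the recursion for $\lambda_j$ and use $\sum_{i\ge0}i2^{-i-1}=1$. This yields
$\lambda_J\le2\kappa_*\Lambda^{2^{-J}}$. If $J<r$, then $2^J>\Lambda$, and so
$\Lambda^{2^{-J}}\le\Lambda^{1/\Lambda}\le2$. In all cases,
$\lambda_J\le4\kappa_*\Lambda^{2^{-r}}$.
The bound $\Lambda\le\max\{1,\ell/(d\kappa)\}$ now gives
$\lambda_J\le C(\kappa+\kappa^{1-2^{-r}}(\ell/d)^{2^{-r}})$.
If $r\ge\log_2\ell$, then $\Lambda^{2^{-r}}\le n^{1/\ell}\le2$, and $\lambda_J\le C\kappa$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:glm}}

We use the following result of \citet{LSB12}. Consider a $\mu'$-strongly convex function
on a closed convex set, with unbiased stochastic subgradients of second moment at most $V$.
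After $n$ steps of the projected subgradient method with step sizes $2/(\mu'(i+1))$, the
average of the iterates with linearly increasing weights has expected error at most
$2V/(\mu'(n+1))$. By a change of variables, this holds for any norm $\norm\cdot_H$, with
subgradients measured in $\norm\cdot_{H^{-1}}$.

\begin{proof}
The assumptions force $\mu\le2$, and every $w$ in the unit ball has excess $\psi$-risk at
most $4$. So we may assume $\kappa_*\le1$. Run Algorithm~\ref{alg:main} on the first $n$
users with $r=\lceil\log_2\ell\rceil$. Its output always has $H\succeq\lambda I$ and
$\lambda\in[4/n,1]$. With probability at least $1-2/n$, it satisfies~\eqref{eq:sandwich}
with $\lambda\le C\kappa$, and is then admissible. Condition on such an output.

The function $R_\psi(v)-\frac\mu2\norm v_\Sigma^2$ is convex. Hence
$R_\psi(v)+\frac{\mu\lambda}2\norm v^2$ is $(\mu/2)$-strongly convex in $\norm\cdot_H$.
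Minimize it over the unit ball by the method above, with one new user per step.
At the iterate $v$, the user runs Algorithm~\ref{alg:code} with a subgradient
$z\in[-2,2]$ of $\psi(\cdot,y)$ at $\ip{v,x}$. By Lemma~\ref{lem:single},
$\hat g+\mu\lambda v$ is an unbiased subgradient, and
\[
\EE\norm{\hat g+\mu\lambda v}_{H^{-1}}^2\le80K+2\mu^2\lambda\le88K .
\]
The optimization error is therefore at most $352K/(\mu n)$. The regularizer adds at most
$\mu\lambda/2$, and the failure event adds at most $8/n$. Each term is at most $C\kappa/\mu$.
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}

\subsection{Auxiliary Lemmas}

\begin{lemma}\label{lem:transport}
Let $X$ be uniform on the unit sphere of a $D$-dimensional subspace under a distribution
$Q$. For every distribution $Q'$, we have $\norm{\EE_{Q'}X}^2\le\frac2D\KL(Q'\|Q)$.
\end{lemma}

\begin{proof}
For a unit vector $v$ in the subspace, the odd moments of $\ip{v,X}$ under $Q$ vanish, and
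\[
\EE_Q\ip{v,X}^{2i}=\frac{(2i-1)!!}{D(D+2)\cdots(D+2i-2)}\le\frac{(2i-1)!!}{D^i}.
\]
Hence $\EE_Qe^{\ip{\zeta,X}}\le e^{\norm\zeta^2/(2D)}$ for all $\zeta$. The variational
formula for relative entropy gives
$\KL(Q'\|Q)\ge\ip{\zeta,\EE_{Q'}X}-\norm\zeta^2/(2D)$. Take $\zeta=D\,\EE_{Q'}X$.
\end{proof}

\begin{lemma}\label{lem:proper}
Every predictor $\phi$ determines a vector $\hat w$ in the unit ball such that
$\EE_{U_0}(\phi(x)-\ip{w,x})^2\ge\norm{\hat w-w}^2/d$ for all $\norm w\le1$.
\end{lemma}

\begin{proof}
We may assume that $\phi$ is square integrable. The functions $\sqrt d\,x_i$ are
orthonormal under $U_0$, so Bessel's inequality gives the bound for the vector
$d\,\EE_{U_0}[\phi(x)x]$. Projecting this vector onto the unit ball does not increase its
distance to $w$.
\end{proof}

\begin{lemma}[van Trees inequality; \citealp{GL95}]\label{lem:vt}
Consider a family of distributions on a finite set, whose probabilities are positive and
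smooth in $w\in[-s,s]^d$. Suppose that its Fisher information matrix has trace at most
$\mathcal I$ everywhere. Let the coordinates of $w$ be independent with density
$s^{-1}\cos^2(\pi w_i/(2s))$. Then every estimator satisfies
$\EE\norm{\hat w-w}^2\ge d^2/(\mathcal I+\pi^2d/s^2)$.
\end{lemma}

Both lower bounds concern the risk averaged over a prior on $P$. We may therefore fix the
public randomness and the server's randomness. Each user's channel is then determined by
the messages of earlier rounds.

\subsection{Proof of Lemma~\ref{lem:channel}}

\begin{proof}
Under $U_0$, the vector $yx$ is uniform on the sphere. The distribution with density
$f_a/\bar f_a$ with respect to $U_0$ has relative entropy at most $\log(1/\bar f_a)$, and
under it $yx$ has mean $b_a/\bar f_a$. By Lemma~\ref{lem:transport},
\[
\sum_a\frac{\norm{b_a}^2}{\bar f_a}\le\frac2d\sum_a\bar f_a\log\frac1{\bar f_a}
\le\frac{2B\log2}{d}.\qedhere
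\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:seq}}

\begin{proof}
Take $P=U_w$ with $w\in[-s,s]^d$ and $s=1/(2\sqrt d)$. Then $\norm w\le1/2$, so
$U_wf_a\ge\bar f_a/2$ for every channel. By~\eqref{eq:coef} and Lemma~\ref{lem:channel},
the Fisher information of one message, given the earlier ones, has trace
$\sum_a\norm{b_a}^2/U_wf_a\le4B/d$. By the chain rule, the trace for the whole transcript
is at most $4nB/d$. The set of possible transcripts does not depend on $w$.
Lemmas~\ref{lem:proper} and~\ref{lem:vt} give
\[
\cM_r\ge\frac1d\cdot\frac{d^2}{4nB/d+4\pi^2d^2}
=\frac{d^2}{4nB+4\pi^2d^3}\ge\frac{d^2}{44nB}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:mask}}

\begin{proof}
Put $F(g)=\frac12\sum_{y=\pm1}f(g/\norm g,y)$, whose Gaussian mean is $\bar f$.
Then $Q_Af$ is the average of the independent, identically distributed variables
\[
Z_i=\EE_s\,F(G_is/\sqrt{m_0}),\qquad i=1,\dots,t .
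\]
For fixed sign vectors $s$ and $s'$, the vectors $G_is/\sqrt{m_0}$ and $G_is'/\sqrt{m_0}$ are
standard Gaussian with correlation $\rho=\ip{s,s'}/m_0$. In particular, $\EE Z_i=\bar f$.
For independent uniform $s$ and $s'$, the variable $\rho$ is an average of $m_0$
independent signs. Its odd moments vanish, so~\eqref{eq:hermite} gives
\[
\Var(Z_1)=\EE\,T(|\rho|),\qquad\text{where}\quad T(v)=\sum_{i\ge2,\ i\text{ even}}v^iW_i .
\]
By~\eqref{eq:hyper} and $\bar f\ge e^{-L}$, we have
$T(v)\le\bar f^{\,2-2v}\le\bar f^{\,2}e^{2Lv}$ for $0\le v\le1$.
For $v\le1/L$, comparing the series term by term gives
$T(v)\le(Lv)^2T(1/L)\le(Lv)^2e^2\bar f^{\,2}$. Together these imply
\[
T(v)\le e^2\bar f^{\,2}(Lv)^2e^{2Lv}\qquad(0\le v\le1).
\]
Now $\EE\rho^4\le3/m_0^2$ and $\EE e^{4L|\rho|}\le2e^{8L^2/m_0}\le2e$.
By the Cauchy--Schwarz inequality,
\[
\Var(Z_1)\le e^2\sqrt{6e}\,\frac{L^2}{m_0}\bar f^{\,2}
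\le\frac{30L^2}{m_0}\bar f^{\,2}\le\frac{\bar f^{\,2}}8 .
\]
Dividing by $t$ proves the variance bound.

Chebyshev's inequality gives $\PP(Z_i\ge\bar f/2)\ge1/2$. By Hoeffding's inequality, at
least $t/4$ of these events occur, except with probability $e^{-t/8}\le e^{-4L}$.
The $Z_i$ are nonnegative, so in that case $Q_Af\ge\bar f/8$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rounds}}\label{app:rounds}

\begin{proof}
\emph{Step 1: the weights.}
Define
\[
\theta=\frac{m}{2^{21}nL^2},\qquad q_1=\frac12,\qquad q_{j+1}=\sqrt{\theta q_j},\qquad
\tau=2^{-9}\sqrt{\frac{d^3q_r}{nB}} .
\]
Then $q_r=\frac12(2\theta)^{1-2^{1-r}}$. By~\eqref{eq:sizes}, it suffices to prove
\begin{equation}\label{eq:goal}
\cM_r\ge2^{-10}\sqrt{\frac{dq_r}{nB}}=\frac{\tau}{2d}.
\end{equation}
If $q_r<d\theta$, then $q_r\le d^3/(nB)$, and~\eqref{eq:goal} follows from
Theorem~\ref{thm:seq}. So assume $q_r\ge d\theta$. Since
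$q_j/\theta=(q_{j+1}/\theta)^2$, the sequence $q_1,\dots,q_r$ is decreasing. For $j<r$ we get
$q_{j+1}/q_j=\theta/q_{j+1}\le1/d$. Consequently,
\begin{equation}\label{eq:weights}
\frac{q_r}{q_j}\le\frac1d\quad(j<r),\qquad
\sum_{j<i\le r}q_i^2\le2\theta q_j\quad(j\le r).
\end{equation}
In~\eqref{eq:hard}, take $p_j=q_j$ for $j\ge2$, and let $p_1$ be the remaining mass.
We have $\tau\le2^{-9}$ and $\sum_{j=2}^rq_j\le1/d\le1/4$. Thus $p_j\ge q_j$ for all $j$.

Write $\mathbf A=(A_1,\dots,A_r)$. Given $\mathbf A$, the vector $w$ is uniform on the
unit sphere of a subspace of dimension at least $d-rm\ge d/2$. Hence
\begin{equation}\label{eq:wmom}
\EE[w\mid\mathbf A]=0,\qquad\EE[ww^\top\mid\mathbf A]\preceq\frac2dI .
\end{equation}
The component $U_w$ has weight $\tau$, so Lemma~\ref{lem:proper} gives
$\cE(\phi)\ge\tau\norm{\hat w-w}^2/d$. It remains to prove
$\EE\norm{\hat w-w}^2\ge1/2$.

\emph{Step 2: two auxiliary experiments.}
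In the \emph{noisy experiment}, each message is independently replaced by a uniformly
random one with probability $1/(64n)$. This changes the joint law of $\mathbf A$, $w$ and
the transcript by at most $1/64$ in total variation. Every resulting channel satisfies
\begin{equation}\label{eq:floor}
f_a\ge\frac{2^{-B}}{64n}\ge e^{-L}\qquad\text{pointwise}.
\end{equation}
For $1\le j\le r$, define
\[
P^{(j)}=\sum_{i\le j}p_iQ_{A_i}+\Big(\tau+\sum_{i>j}p_i\Big)U_0 .
\]
The \emph{hybrid experiment} uses the same prior and the same noisy channels.
The users of each round $j<r$ draw their samples from $P^{(j)}$, and the users of round $r$
draw theirs from $P$.

Let $M_j$ denote the messages of round $j$. The distribution $P^{(i)}$ depends only on
$A_1,\dots,A_i$. So in the hybrid experiment, for every $j\le r$,
\begin{equation}\label{eq:indep}
M_{<j}\ \text{is independent of}\ (A_j,\dots,A_r,w)\ \text{given}\ A_{<j}.
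\end{equation}

\emph{Step 3: one message.}
Fix a user of round $j$, with channel $(f_a)$. Put $\Delta_a=Pf_a-P^{(j)}f_a$ and
\[
\Gamma=\sum_a\frac{\Delta_a^2}{\min\{Pf_a,\,P^{(j)}f_a\}} .
\]
Relative entropy is at most the chi-squared divergence. So $\Gamma$ bounds the relative
entropy, in either order, between the laws of this message under $P$ and under $P^{(j)}$.
We claim that in the hybrid experiment,
\begin{equation}\label{eq:one}
\EE\,\Gamma\le\frac{2^{-12}}{n}\Big(2+\frac{dq_r}{q_j}\Big).
\end{equation}

Condition on $(A_{<j},M_{<j})$, which fixes the channel. By~\eqref{eq:indep}, the matrices
$A_j,\dots,A_r$ are still independent and standard Gaussian, and~\eqref{eq:wmom} still
holds. By~\eqref{eq:coef},
\[
\Delta_a=\sum_{i>j}q_i\big(Q_{A_i}f_a-\bar f_a\big)+\tau\ip{w,b_a}.
\]
The terms in the sum are independent and centered, and the last term has mean zero given
$\mathbf A$. All cross terms therefore vanish. By~\eqref{eq:floor}, Lemma~\ref{lem:mask}
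applies to each $f_a$. Together with~\eqref{eq:weights} and~\eqref{eq:wmom}, it gives
\begin{equation}\label{eq:Delta}
\EE\Delta_a^2\le\frac{60\,\theta q_jL^2}{m}\bar f_a^{\,2}+\frac{2\tau^2}{d}\norm{b_a}^2 .
\end{equation}

Let $\mathcal B$ be the event that $Q_{A_j}f_a<\bar f_a/8$ for some $a$.
Lemma~\ref{lem:mask} gives $\PP(\mathcal B)\le2^Be^{-4L}$.
Both $P$ and $P^{(j)}$ contain the component $p_jQ_{A_j}$. So outside $\mathcal B$, the
denominator for $a$ in $\Gamma$ is at least $q_j\bar f_a/8$.
On $\mathcal B$, we use~\eqref{eq:floor} and $\sum_a\Delta_a^2\le2$. Thus
\[
\Gamma\le\frac8{q_j}\sum_a\frac{\Delta_a^2}{\bar f_a}+2e^L\mathbf 1_{\mathcal B}.
\]
Now apply~\eqref{eq:Delta}, the identity $\sum_a\bar f_a=1$, and Lemma~\ref{lem:channel}:
\[
\EE\,\Gamma\le\frac{480\,\theta L^2}{m}+\frac{32\tau^2B}{d^2q_j}+2^{B+1}e^{-3L}.
\]
The first term is at most $2^{-12}/n$ by the choice of $\theta$.
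The second equals $2^{-13}dq_r/(nq_j)$ by the choice of $\tau$.
The third is at most $2^{-12}/n$, because $2^B\le e^L/(64n)$ and $e^L\ge64$.
This proves~\eqref{eq:one}.

\emph{Step 4: the first $r-1$ rounds.}
Consider the joint law of $\mathbf A$, $w$ and the transcript. The hybrid and noisy
experiments have the same prior, and the same conditional law of $M_r$ given everything
before it. We use the chain rule, in which all expectations are under the hybrid law.
By~\eqref{eq:one} and~\eqref{eq:weights}, each user in a round $j<r$ contributes at most
$3\cdot2^{-12}/n$. Hence
\[
\KL(\text{hybrid}\,\|\,\text{noisy})\le3\cdot2^{-12}.
\]
By Pinsker's inequality, the two laws are within $1/32$ in total variation.

\emph{Step 5: the last round.}
Work in the hybrid experiment. By~\eqref{eq:indep}, the mutual information
$I(w;M_{<r}\mid\mathbf A)$ is zero. Given $(\mathbf A,w,M_{<r})$, the messages of round $r$
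are independent. Compare their law with the product law obtained by sampling from
$P^{(r)}$, which does not involve $w$. Mutual information is at most the expected
relative entropy to any such reference law. So~\eqref{eq:one} gives
\[
I(w;M_{\le r}\mid\mathbf A)=I(w;M_r\mid\mathbf A,M_{<r})\le2^{-12}(2+d)\le\frac d{16}.
\]
Apply Lemma~\ref{lem:transport} to the posterior of $w$, with $D\ge d/2$.
Since $\norm w=1$ and $\hat w$ is a function of the transcript,
\[
\EE_{\text{hybrid}}\norm{\hat w-w}^2
\ge1-\EE\norm{\EE[w\mid\mathbf A,M_{\le r}]}^2
\ge1-\frac4d\,I(w;M_{\le r}\mid\mathbf A)\ge\frac34 .
\]
The loss $\norm{\hat w-w}^2$ lies in $[0,4]$. By Steps 2 and 4, its mean in the original
experiment is at least $\frac34-4\big(\frac1{32}+\frac1{64}\big)>\frac12$.
This proves~\eqref{eq:goal}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:main}}

\begin{proof}
Part (a) follows from Theorems~\ref{thm:upper} and~\ref{thm:seq} and the bounds on $\kappa$
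stated after~\eqref{eq:K}. Part (b) follows from Theorems~\ref{thm:upper}
and~\ref{thm:rounds} with $r=1$, because $d^2/(nB)\le\sqrt{d/(nB)}$.
Part (c) follows from the same two theorems, using $\kappa=\tilde O(d^2/n)$, $d\ge B$ and
$d\ge rL^2$. Part (d) is trivial if $r>\ell$. If $r\le\ell$, part (c) gives
$c\,n^{2^{-r}}\le d^\gamma$, and the claim follows by taking logarithms twice.
\end{proof}

\end{document}
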